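# Uniqueness and non-uniqueness of weak solutions of monotone mean field games, and the limit of a finite difference scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achdou and Porretta proved that, on the two-dimensional torus, a finite difference scheme for second order mean field games converges along a subsequence to a weak solution. We ask whether monotonicity of the local coupling is enough to determine the limit. We consider time-independent Hamiltonians which are convex, $C^1$ and at most quadratic in the gradient variable, and weak solutions whose value function is bounded from below. In dimension two, we prove uniqueness for every continuous nondecreasing coupling, with no coercivity and no strict convexity; the whole sequence of discrete solutions therefore converges. In dimension $d\ge3$, uniqueness holds if moreover the Hamiltonian is bounded from below and the coupling grows at most like $m^{2/(d-2)}$. This exponent is optimal. For the coupling $m^\theta$ with any $\theta>2/(d-2)$, we construct a smooth, strictly convex, coercive and subquadratic Hamiltonian for which, with constant data and a long horizon, there are two weak solutions with different densities. One of them solves the associated optimal control problem, and an upwind scheme does not converge to it.

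## 1. Introduction

Mean field games were introduced by Lasry and Lions [11] and by Huang, Malhamé and Caines [9] to describe Nash equilibria of a continuum of small players. Suppose that the state space is the torus $\mathbb T^d$, $d\ge2$, and that the players interact through the local value of their density. The value function $u$ and the density $m$ then solve, in $Q=(0,T)\times\mathbb T^d$,

$$\partial_tu-\Delta u+H(x,Du)=F(m),\tag{1.1}$$
$$\partial_tm+\Delta m+\operatorname{div}\big(mH_p(x,Du)\big)=0,\tag{1.2}$$
$$u(0)=u_0,\qquad m(T)=m_T.\tag{1.3}$$

Time is oriented as in [2], and it has been rescaled so that the viscosity is one.

When $H$ is convex and $F$ is nondecreasing, the argument of Lasry and Lions gives uniqueness of classical solutions. It consists in testing the Bellman equation of one solution with the density of another. This is delicate for weak solutions, since the terms of (1.1) are merely integrable. Porretta [14] carried out the argument for couplings of arbitrary growth. In the form recalled in [2, §3], his theorem requires strict convexity of $H$ at infinity and, for a single exponent $r\in(1,2]$,

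$$H\ge c|p|^r-C,\qquad |H_p|\le C(1+|p|^{r-1}),\qquad H_p\cdot p\ge rH-C.\tag{1.4}$$

The uniqueness theorem of Cardaliaguet, Graber, Porretta and Tonon [7], which covers degenerate diffusions, also needs upper and lower bounds on $H$ with the same exponent. Weak-strong uniqueness is studied in [8]. Known examples with several solutions exploit a lack of monotonicity or of smoothness of $H$, see e.g. [5, 13].

The convergence theorem of Achdou and Porretta [2] for the scheme of [1] needs much less than (1.4). It is stated for $d=2$, and asks essentially that $H$ be convex and at most quadratic. Thus it applies to $a(x)|p|^2$ with $a\ge0$ vanishing somewhere, to degenerate quadratic forms, and to variable exponents. For such Hamiltonians it gives only a convergent subsequence, even when $F$ is increasing and each discrete problem has exactly one solution. Is the limit nevertheless unique?

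We show that the answer depends on the dimension. For $d=2$ it is always yes. For $d\ge3$ and $F(m)=m^\theta$, weak solutions are unique for all Hamiltonians of this class which are bounded from below if and only if $\theta\le2/(d-2)$. Above this exponent, truncating the coupling and truncating the Hamiltonian may lead to different weak solutions. In our example the upper and lower growth exponents of $H$ are as close as we wish, so the single exponent in (1.4) is a real restriction. To our knowledge, it is the first example of non-uniqueness with positive viscosity, smooth data, a strictly increasing local coupling and a smooth strictly convex Hamiltonian of subquadratic growth.

The scheme is recalled in §2 and the results are stated in §3. The uniqueness proof follows the plan of [11, 14], but justifies the crossed duality in a different way. After the preliminaries of §4, it is reduced in §6, by averaging in time, to a stationary inequality proved in §5. In dimension two, this inequality relies on the ball construction of Jerrard [10] and Sandier [15].

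The example is built in §7. It is a Lavrentiev phenomenon. The use of a divergence-free field which distinguishes a singular function from the smooth ones goes back to Zhikov [17], and we generate this field from a skew-symmetric potential as in [3]. The singular functions of those works are bounded. Ours is an unbounded nonnegative subsolution of a second order equation. That discretizations can miss singular minimizers is classical in the calculus of variations [4].

## 2. Finite difference schemes

Let $1/h$ and $N_T=T/\Delta t$ be integers, and $t_n=n\Delta t$. For functions on the grid $h\mathbb Z^d/\mathbb Z^d$, set $(v,w)_h=h^d\sum vw$. Let $\nabla_hv=\mathbf p=(p^f,p^b)\in\mathbb R^{2d}$ collect the forward and backward difference quotients. Let $\nabla_h^*$ be the adjoint of $\nabla_h$, and $\Delta_h$ the usual discrete Laplacian.

**Numerical Hamiltonian.** The assumptions of [2] on $g(x,\mathbf p)$ are the following.

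**(g)** The function $g$ is continuous, and convex and $C^1$ in $\mathbf p$. It is nonincreasing in each $p^f_i$ and nondecreasing in each $p^b_i$. Moreover $g(x,p,p)=H(x,p)$ and
$$g_{\mathbf p}\cdot\mathbf p-g\ge c|g_{\mathbf p}|^2-C,\qquad |g_{\mathbf p}|\le C(1+|\mathbf p|).$$

**Discrete system.** For $0\le n<N_T$,

$$\begin{aligned}
&\frac{u^{n+1}-u^n}{\Delta t}-\Delta_hu^{n+1}+g(x,\nabla_hu^{n+1})=F(m^n),\\
&\frac{m^{n+1}-m^n}{\Delta t}+\Delta_hm^n-\nabla_h^*\big(m^ng_{\mathbf p}(x,\nabla_hu^{n+1})\big)=0.
\end{aligned}\tag{2.1}$$

Here $u^0$ consists of the nodal values of $u_0$, and $m^{N_T}$ of the cell averages of $m_T$. Monotonicity of $g$ implies $m^n\ge0$. We denote by $u_{h,\Delta t}$ and $m_{h,\Delta t}$ the piecewise constant functions equal to $u^{n+1}$ and $m^n$ for $t\in(t_n,t_{n+1})$.

**Theorem 2.1** ([2, Theorem 3.1 and Lemma 4.1]). *Let $d=2$, $H\in C^1$, and assume (g). Let $F$ be continuous and bounded from below, $u_0$ continuous, and $m_T$ a bounded probability density. Every sequence $(h,\Delta t)\to0$ has a subsequence along which $(u_{h,\Delta t},m_{h,\Delta t})$ converges in $L^s(Q)$, for all $s<2$, to a weak solution in the sense of Definition 3.1 below.*

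## 3. Running assumptions and statement of the main results

From now on we assume that:

- $u_0$ is continuous and $m_T$ is a bounded probability density;
- $F:[0,\infty)\to\mathbb R$ is continuous and nondecreasing;
- $H(x,p)$ is Borel measurable, convex and $C^1$ in $p$, and $|H(x,p)|\le C(1+|p|^2)$.

The last condition follows from (g). Let $L(x,b)=\sup_p\{b\cdot p-H(x,p)\}$. By convexity,

$$|H_p|\le C(1+|p|),\qquad H\ge-C(1+|p|),\qquad L\ge c|b|^2-C,\tag{3.1}$$

and $L(x,H_p)=H_p\cdot p-H$. We set $\mathcal F(s)=\int_0^sF$. For a convex function $\Psi$ on $[0,\infty)$ we write $\Psi^*(z)=\sup_{s\ge0}\{sz-\Psi(s)\}$. A prime on an exponent denotes its conjugate.

**Definition 3.1.** A *weak solution* is a pair $u,m\in C([0,T];L^1(\mathbb T^d))$ such that:

1. $m\ge0$, $u$ is bounded from below, and $Du\in L^1(Q)$;
2. $H(x,Du)$, $mF(m)$ and $mL(x,H_p(x,Du))$ belong to $L^1(Q)$;
3. (1.1)–(1.2) hold in the sense of distributions, and (1.3) holds.

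This is the notion of [2], together with the lower bound on $u$ which the scheme provides.

A *flow* on $(0,\tau)$ is a pair $(\rho,b)$, where $\rho\ge0$ is continuous on $[0,\tau]$ for the weak topology of measures, $\rho(\tau)\in L^\infty$, $\rho L(x,b)\in L^1$, and
$$\partial_t\rho+\Delta\rho+\operatorname{div}(\rho b)=0.$$
The *control problem* associated with (1.1)–(1.3) is to minimize
$$\mathcal C(\rho,b)=\int_Q\big(\rho L(x,b)+\mathcal F(\rho)\big)+\int_{\mathbb T^d}u_0\,\rho(0)$$
over the flows on $(0,T)$ with $\rho(T)=m_T$.

**Theorem 3.2.** *Assume either that $d=2$, or that $d\ge3$, $H$ is bounded from below and $F(s)\le C(1+s^{2/(d-2)})$. Then there is at most one weak solution. If $(u,m)$ is a weak solution, then $(m,H_p(x,Du))$ solves the control problem.*

With Theorem 2.1, this gives at once:

**Corollary 3.3.** *Under the assumptions of Theorem 2.1, if $F$ is nondecreasing, then the whole family $(u_{h,\Delta t},m_{h,\Delta t})$ converges in $L^s(Q)$, $s<2$, as $(h,\Delta t)\to0$. The limit does not depend on the choice of $g$, and it solves the control problem.*

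**Theorem 3.4.** *Let $d\ge3$ and $\theta>2/(d-2)$. Set $\beta=\frac{d\theta}{(d-1)\theta-1}\in(1,2)$ and take any $\gamma\in(\beta,2)$. Let $F(m)=m^\theta$, $u_0=0$ and $m_T=1$. There exists $H\in C^\infty(\mathbb T^d\times\mathbb R^d)$, with $H_{pp}$ positive definite and*
$$c|p|^\beta-C\le H(x,p)\le C(1+|p|^\gamma),\tag{3.2}$$
*such that the following holds for all sufficiently large $T$.*

*(i) There are two weak solutions $(u^\flat,m^\flat)$ and $(u^\sharp,m^\sharp)$ with $m^\flat\ne m^\sharp$. The first is a limit of solutions with truncated couplings. The second is a limit of solutions with Hamiltonians Lipschitz in $p$.*

*(ii) The pair $(m^\flat,H_p(x,Du^\flat))$ solves the control problem.*

*(iii) For the upwind numerical Hamiltonian (7.12), which satisfies (g), no sequence of solutions of (2.1) with $(h,\Delta t)\to0$ converges to $(u^\flat,m^\flat)$ in $L^1(Q)$.*

## 4. A priori properties of weak solutions

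Only the running assumptions are used in this section. We shall use several times that $(\rho,w)\mapsto|w|^2/\rho$ is convex. By Jensen's inequality, its value at an average is at most the average of its values.

**Lemma 4.1.** *Every flow satisfies $\sup_t\int\rho(t)\log\rho(t)<\infty$ and $\sqrt\rho\in L^2(0,\tau;H^1)$. In particular $t\mapsto\rho(t)$ is weakly continuous in $L^1$.*

*Proof.* Let $\rho^\delta$ and $w^\delta$ be the convolutions in $x$ of $\rho$ and $\rho b$ with the heat kernel. Then
$$\frac d{dt}\int\rho^\delta\log\rho^\delta\ge\frac12\int\frac{|D\rho^\delta|^2}{\rho^\delta}-\frac12\int\frac{|w^\delta|^2}{\rho^\delta}\ge\frac12\int\frac{|D\rho^\delta|^2}{\rho^\delta}-\frac12\int\rho|b|^2.$$
Integrate over $(t,\tau)$ and let $\delta\to0$. ∎

**Lemma 4.2.** *Let $(u,m)$ be a weak solution and $b=H_p(x,Du)$.*

*(a) For every $t<T$, $m(t)>0$ a.e. Moreover, $m$ is determined by $u$ and $m_T$.*

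*(b) Let $0<\tau\le T$, and let $A$ be a Borel set on which $m(\tau)$ is bounded. There is a flow $(\rho,b)$ on $(0,\tau)$ with $\rho\le m$ and $\rho(\tau)=m(\tau)1_A$, such that*
$$\int u(\tau)\rho(\tau)\ge\int_0^\tau\!\!\int\rho\big(L(x,b)+F(m)\big)+\int u_0\,\rho(0).\tag{4.1}$$
*If $\tau=T$ and $A=\mathbb T^d$, then $\rho=m$.*

*Proof.* We use two classical facts.

- The superposition principle [16, Theorem 2.5], applied after embedding the torus in a Euclidean space. Since $m|b|\in L^1$, there is a law $\mathbb Q$ on continuous paths under which $dX_s=-b(T-s,X_s)\,ds+\sqrt2\,dB_s$ and $X_s$ has density $m(T-s)$.
- The criterion of [12, Theorem 7.7]. Let $\mathbb P$ be the law of $X_0+\sqrt2B$, where $X_0$ has density $m_T$. If $\int_0^T|b(T-s,X_s)|^2ds<\infty$ both $\mathbb P$-a.s. and $\mathbb Q$-a.s., then $\mathbb P$ and $\mathbb Q$ are equivalent, and $d\mathbb Q/d\mathbb P$ is given by Girsanov's formula.

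Below, functions are evaluated at $(T-s,X_s)$. The integral of $|b|^2$ is finite under $\mathbb Q$, because $m|b|^2\in L^1$. We now check that it is finite under $\mathbb P$.

Set $f=F(m)-H(x,Du)\in L^1(Q)$. Let $u_n$ solve the heat equation with smooth sources $f_n\to f$ in $L^1(Q)$ and smooth initial data converging uniformly to $u_0$. Then $u_n\to u$ in $C([0,T];L^1)$ and $Du_n\to Du$ in $L^1(Q)$. By Itô's formula,
$$u_n(T-s,X_s)=u_n(T,X_0)-\int_0^sf_n+M^n_s,\qquad M^n_s=\int_0^sDu_n\cdot dX.$$

The marginals of $\mathbb P$ are bounded, so $M^n_T$ is a Cauchy sequence in $L^1(\mathbb P)$. By Doob's inequality, $\sup_s|M^n_s-M^k_s|\to0$ in probability. As these martingales are continuous, $\int_0^T|Du_n-Du_k|^2\to0$ in probability. Therefore $\int_0^T|Du|^2<\infty$ $\mathbb P$-a.s., and the continuous process
$$Y_s=u(T,X_0)-\int_0^sf+\int_0^sDu\cdot dX$$
satisfies $Y_s=u(T-s,X_s)$ a.s. for each $s$. By (3.1) the criterion applies. This proves (a).

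Under $\mathbb Q$, since $f+b\cdot Du=L(x,b)+F(m)$,
$$Z_s:=Y_s+\int_0^s\big(L(x,b)+F(m)\big)=Y_0+\sqrt2\int_0^sDu\cdot dB.$$
This local martingale is bounded from below and $Y_0$ is integrable. Hence it is a supermartingale. Multiply $Z_T-Z_{T-\tau}$ by $1_A(X_{T-\tau})$ and take the expectation. We obtain (4.1), where $\rho(t)$ is the law of $X_{T-t}$ under $1_A(X_{T-\tau})\mathbb Q$. ∎

## 5. A stationary inequality

Set $\kappa=2$ if $d=2$, and $\kappa=d/2$ if $d\ge3$.

**Proposition 5.1.** *Let $u\ge0$, $\rho\ge0$ and a vector field $w$ on $\mathbb T^d$ satisfy*
$$u\in W^{1,1}\cap L^\kappa,\quad\Delta u\in L^1,\quad\sqrt\rho\in H^1,\quad\frac{|w|^2}\rho\in L^1,\quad\eta:=-\Delta\rho-\operatorname{div}w\in L^{\kappa'}.$$
*Assume that, for some $G\in L^1$ and some nonnegative $f\in L^1$,*
$$-\rho\Delta u+w\cdot Du\le G,\qquad-\Delta u\le f\qquad\text{a.e.}$$
*If $d\ge3$, assume that $f\in L^{d/2}$. If $d=2$, assume that $\Psi(\rho),\Psi^*(f)\in L^1$ for some convex $\Psi:[0,\infty)\to[0,\infty)$. Then*
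$$\int u\,\eta\le\int G.$$

### 5.1. Truncations

Set $J=D\rho+w$ and $\omega=(|D\rho|+|w|)^2/\rho\in L^1$. Fix a smooth concave function $S$, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Let $S_k(s)=kS(s/k)$.

By the standard theory of equations with $L^1$ data (see [6]), $S_k(u)\in H^1$ and
$$\int|DS_k(u)|^2\le Ck,\qquad\Delta S_k(u)=S_k'(u)\Delta u+S_k''(u)|Du|^2\in L^1.$$

Next, if $E$ is a vector field with $|E|^2/\rho\in L^1$ and $\operatorname{div}E\in L^1$, then
$$\operatorname{div}\big(S_k'(\rho)E\big)=S_k'(\rho)\operatorname{div}E+S_k''(\rho)D\rho\cdot E,\tag{5.1}$$
and the last term tends to $0$ in $L^1$ as $k\to\infty$. Indeed, that term is bounded by $C1_{\{\rho>k\}}(|D\rho|^2+|E|^2)/\rho$. To prove the formula, mollify $\rho$ and $E$. The corresponding term is then dominated by the mollification of $C(|D\rho|^2+|E|^2)/\rho$, and we may pass to the limit.

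Set $\rho_k=S_k(\rho)$, $w_k=S_k'(\rho)w$ and $J_k=S_k'(\rho)J=D\rho_k+w_k$. These vector fields belong to $L^2$, and $\eta_k:=-\operatorname{div}J_k\to\eta$ in $L^1$. For $z\in H^1\cap L^\infty$ with $\Delta z\in L^1$, the product rule gives
$$z\eta_k=-\rho_k\Delta z+w_k\cdot Dz+\operatorname{div}V,\qquad V=\rho_kDz-zJ_k\in L^2.\tag{5.2}$$

### 5.2. The case $d\ge3$

Let $\mathcal G$ be a Green function of the torus, normalized by an additive constant so as to be nonnegative. Then
$$u\le\Phi:=\int u+\mathcal G*f,\qquad\Phi\in W^{2,d/2},\qquad D\Phi\in L^d.$$
For $l\ge1$, take $z=S_{2l}(u)$ in (5.2) and test with $\zeta=S_l'(\Phi)$. Since $z=u$ on $\{\Phi\le2l\}$, an integration by parts gives
$$\int\zeta u\eta_k=\int\zeta(-\rho_k\Delta u+w_k\cdot Du)+\int u\big((D\rho_k+J_k)\cdot D\zeta+\rho_k\Delta\zeta\big).$$

By concavity, $0\le\rho_k-\rho S_k'(\rho)\le\rho1_{\{\rho>k\}}$. Hence
$$-\rho_k\Delta u+w_k\cdot Du\le S_k'(\rho)G+\rho f1_{\{\rho>k\}}.$$
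Sobolev's inequality gives $\rho\in L^{d/(d-2)}$, so that $\rho f\in L^1$. Letting $k\to\infty$, we get
$$\int\zeta u\eta\le\int\zeta G+C\int_{\{\Phi>l\}}\Big(\sqrt{\rho\omega}\,|D\Phi|+\rho|\Delta\Phi|+\rho|D\Phi|^2\Big).$$
The last integrand is in $L^1$ by Hölder's inequality. We conclude by letting $l\to\infty$.

### 5.3. The case $d=2$

Here $\Psi$ may grow arbitrarily fast, so we have no control on $f$ beyond the duality with $\rho$. We remove the set where $u$ or $\rho$ is large by means of well chosen discs.

**Lemma 5.2.** *There is $c>0$ with the following property. If $\|\psi\|_{H^1(\mathbb T^2)}\le1$ and $t$ is large, then $\{\psi>t\}$ is covered, up to a null set, by countably many discs whose radii satisfy $\sum\sqrt{r_j}\le e^{-ct^2}$.*

*Proof.* For $\lambda$ large, let $E$ be the set of points $x$ such that $\int_{B_r(x)}|D\psi|^2>\lambda\sqrt r$ for some $r$. By Vitali's lemma, $E$ is covered by discs with $\sum\sqrt{r_j}\le C/\lambda$.

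Let $x\notin E$ be a Lebesgue point. By Poincaré's inequality, the means of $\psi$ on $B_r(x)$ and $B_{r/2}(x)$ differ by at most $C\sqrt\lambda\,r^{1/4}$. So $\psi(x)$ differs from the mean on $B_{\lambda^{-2}}(x)$ by at most $C$. That mean is at most $C\sqrt{\log\lambda}$, by the inequalities of Trudinger and Jensen. Take $\log\lambda$ to be a small multiple of $t^2$. ∎

*Step 1: the discs.* Let $k$ be large and $z=S_k(u)$. Constants below do not depend on $k$. We have $\|z\|_{H^1}^2\le Ck$. Apply Lemma 5.2 to $z$ and to $\sqrt\rho$. Up to a null set, $\{u>k\}\cup\{\rho>k\}$ is covered by closed discs $D_j$ with nonincreasing radii and $\sum\sqrt{r_j}\le e^{-ck}$.

Then $\sum r_j\le\delta:=e^{-2ck}$, and $n\sum_{j>n}r_j\le n\sqrt{r_n}\to0$ as $n\to\infty$. Choose $n$ so large that $2n\delta^{-1}\sum_{j>n}r_j\le1$, and that
$$\int_{\bigcup_{j>n}D_j}\big(|z\eta_k|+|\rho_k\Delta z|+|w_k\cdot Dz|+|u\eta|+|G|\big)\le\frac1k.\tag{5.3}$$

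Increase the radii of $D_1,\dots,D_n$ by $\delta/n$, and apply the ball construction of [10, 15]. Whenever two discs meet, they are replaced by a disc which contains both and whose radius is the sum of their radii. Between these finitely many mergings, all discs are dilated about their centres according to $dr/ds=r$.

We obtain finite families $\mathcal B_s$ of disjoint discs, $0\le s\le ck$. Their unions $\Omega_s$ increase with $s$, and the sum of the radii is at most $2e^{-ck}$. In particular, $\Omega:=\Omega_{ck}$ has measure at most $Ce^{-2ck}$. Polar coordinates give, for $\varphi\ge0$,
$$\int_0^{ck}\sum_{B\in\mathcal B_s}r_B\int_{\partial B}\varphi\;ds\le\int_\Omega\varphi.\tag{5.4}$$

*Step 2: choice of $s$.* All radii are at least $\delta/n$. So $\Omega_{s+\tau}$ contains the $(\tau\delta/n)$-neighbourhood of $\Omega_s$. Consequently, for $j>n$, the set of $s$ for which $\partial\Omega_s$ meets $D_j$ has measure at most $2nr_j/\delta$. Outside a set of values of $s$ of measure at most $1$, we therefore have $u\le k$ and $\rho\le k$ a.e. on $\partial\Omega_s$.

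For a.e. $s$, the restrictions of $z$ and $\sqrt\rho$ to the circles are in $H^1$, and the divergence theorem holds on each disc for $V$, $Du$ and $J$. Put
$$e_B=r_B\int_{\partial B}\omega,\qquad d_B=r_B\int_{\partial B}|Dz|^2.$$
By (5.4) and Chebyshev's inequality, we can fix $s$ with all these properties and with
$$\sum_{B\in\mathcal B_s}e_B\le\frac Ck\int_\Omega\omega,\qquad\sum_{B\in\mathcal B_s}d_B\le C.\tag{5.5}$$

*Step 3: the boundary terms.* Integrate (5.2) over the complement of $\Omega_s$. The truncations are inactive outside the discs $D_j$. So (5.3) yields
$$\int_{\Omega_s^c}u\eta\le\int_{\Omega_s^c}G+\frac1k+\sum_{B\in\mathcal B_s}I_B,\qquad I_B=\int_{\partial B}(uJ-\rho Du)\cdot\mathbf n,$$
where $\mathbf n$ is the outer normal to $B$. Let $u_B$ and $v_B$ be the means of $u$ and $\sqrt\rho$ on $\partial B$. Then
$$I_B=-v_B^2\int_B\Delta u-u_B\int_B\eta+\int_{\partial B}\big((u-u_B)J-(\rho-v_B^2)Du\big)\cdot\mathbf n.\tag{5.6}$$

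On $\partial B$ we have $|u-u_B|\le C\sqrt{d_B}$, $|\sqrt\rho-v_B|\le C\sqrt{e_B}$ and $\rho\le k$. The last integral in (5.6) is thus at most $C\sqrt{k\,e_Bd_B}$. By (5.5), the sum of these integrals is at most $C(\int_\Omega\omega)^{1/2}$.

The second terms in (5.6) add up to at most $k\|\eta\|_{L^2}|\Omega|^{1/2}$.

For the first term, let $\rho_B$ be the mean of $\rho$ on $B$. The trace and Poincaré inequalities, which are scale invariant in the plane, give $v_B^2\le2\rho_B+C$. By the inequalities of Young and Jensen,
$$-v_B^2\int_B\Delta u\le(2\rho_B+C)\int_Bf\le\int_B\big(2\Psi(\rho)+2\Psi^*(f)+Cf\big).$$

Since $|\Omega|\le Ce^{-2ck}$, we get $\limsup_{k\to\infty}\sum I_B\le0$. This proves Proposition 5.1. ∎

## 6. From the stationary inequality to uniqueness

**Proposition 6.1.** *Under the assumptions of Theorem 3.2, let $(u,m)$ be a weak solution and let $(\rho,b)$ be any flow on $(0,\tau)$ with $\mathcal F(\rho)\in L^1$. Then $\rho F(m)\in L^1$ and*
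$$\int u(\tau)\rho(\tau)\le\int_0^\tau\!\!\int\rho\big(L(x,b)+F(m)\big)+\int u_0\,\rho(0).\tag{6.1}$$

*Proof.* Adding a constant to $F$ and $H$, and another to $u$ and $u_0$, we may assume $F\ge0$ and $u\ge0$. The function $\mathcal F^*(F(m))=mF(m)-\mathcal F(m)$ is integrable, hence so is $\rho F(m)$.

We claim that $u\in L^1(0,T;L^\kappa)$. For $d=2$ this is Sobolev's inequality. For $d\ge3$, we have $F(m)^{d/2}\le C(1+mF(m))$, and $u$ lies below the solution of the heat equation with source $F(m)+C\in L^{d/2}(Q)$. Also, $\rho\in L^1(0,\tau;L^{\kappa'})$ by Lemma 4.1.

Take a smooth $\bar u_0\ge u_0$. Extend $u$ by $\bar u_0$, and $F(m)$ by $0$, for $t<0$. Let $u^\varepsilon(t)$ and $f^\varepsilon(t)$ be their averages over $(t-\varepsilon,t)$. Let $\rho^\varepsilon(t)$, $w^\varepsilon(t)$ and $\ell^\varepsilon(t)$ be the averages of $\rho$, $\rho b$ and $\rho L(x,b)$ over $(t,t+\varepsilon)$.

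Fix $t\in(0,\tau-\varepsilon)$ outside a null set. Then $\Delta u^\varepsilon(t)\in L^1$. The jump of $u$ at $t=0$ is nonpositive, and $H$ does not depend on time. Jensen's inequality therefore gives
$$\partial_tu^\varepsilon-\Delta u^\varepsilon+H(x,Du^\varepsilon)\le f^\varepsilon+C1_{\{t<\varepsilon\}}.\tag{6.2}$$
Moreover $w^\varepsilon\cdot p\le\rho^\varepsilon H(x,p)+\ell^\varepsilon$ for all $p$. Hence
$$-\rho^\varepsilon\Delta u^\varepsilon+w^\varepsilon\cdot Du^\varepsilon\le G:=\rho^\varepsilon\big(f^\varepsilon+C1_{\{t<\varepsilon\}}-\partial_tu^\varepsilon\big)+\ell^\varepsilon.$$

We check the other assumptions of Proposition 5.1. We have $\eta=\partial_t\rho^\varepsilon\in L^{\kappa'}$ and $\partial_tu^\varepsilon\in L^\kappa$. By convexity, the functions $|D\rho^\varepsilon|^2/\rho^\varepsilon$, $|w^\varepsilon|^2/\rho^\varepsilon$, $\mathcal F(\rho^\varepsilon)$ and $\mathcal F^*(f^\varepsilon)$ are integrable on $\mathbb T^d$. In particular $G\in L^1$. By (6.2),
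$$-\Delta u^\varepsilon\le f^\varepsilon+f_2,\qquad f_2=C+|\partial_tu^\varepsilon|+H(x,Du^\varepsilon)^-.$$

- If $d\ge3$, both $f^\varepsilon$ and $f_2$ belong to $L^{d/2}$.
- If $d=2$, then $Du^\varepsilon\in L^{3/2}$ because $\Delta u^\varepsilon\in L^1$. So $f_2\in L^{3/2}$ by (3.1). Take $\Psi(s)=\mathcal F(s)+s^3$. Then $\Psi(\rho^\varepsilon)\in L^1$, and $\Psi^*(f^\varepsilon+f_2)\le\mathcal F^*(f^\varepsilon)+f_2^{3/2}$.

Proposition 5.1 now shows that the absolutely continuous function $t\mapsto\int u^\varepsilon\rho^\varepsilon$ satisfies
$$\frac d{dt}\int u^\varepsilon\rho^\varepsilon\le\int\Big(\rho^\varepsilon\big(f^\varepsilon+C1_{\{t<\varepsilon\}}\big)+\ell^\varepsilon\Big).$$

Integrate over $(0,\tau-\varepsilon)$ and let $\varepsilon\to0$. The products $\rho^\varepsilon f^\varepsilon$ are equi-integrable, being dominated by the sum of the averages of $\mathcal F(\rho)$ and $\mathcal F^*(F(m))$. At $t=0$, we have $u^\varepsilon=\bar u_0$. At $t=\tau-\varepsilon$, $u^\varepsilon\to u(\tau)$ strongly and $\rho^\varepsilon\to\rho(\tau)$ weakly in $L^1$. So the lower limit of $\int u^\varepsilon\rho^\varepsilon$ there is at least $\int\min(u(\tau),k)\rho(\tau)$ for every $k$. We obtain (6.1) with $\bar u_0$ in place of $u_0$, and then let $\bar u_0\to u_0$ uniformly. ∎

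*Proof of Theorem 3.2.* Let $(u_1,m_1)$ and $(u_2,m_2)$ be weak solutions. Take the flow $\rho$ given by Lemma 4.2(b) for $(u_2,m_2)$. Subtract (4.1) from (6.1) written for $u_1$:
$$\int_A(u_1-u_2)(\tau)\,m_2(\tau)\le\int_0^\tau\!\!\int\rho\,\big(F(m_1)-F(m_2)\big).\tag{6.3}$$

First choose $\tau=T$ and $A=\mathbb T^d$, and add the symmetric inequality. We find $\int_Q(m_1-m_2)(F(m_1)-F(m_2))\le0$, so that $F(m_1)=F(m_2)$ a.e.

The right-hand side of (6.3) thus always vanishes. Choose $\tau<T$ and $A=\{u_1(\tau)>u_2(\tau),\ m_2(\tau)\le n\}$. Since $m_2(\tau)>0$ a.e., we get $u_1\le u_2$. By symmetry $u_1=u_2$, and then $m_1=m_2$ by Lemma 4.2(a).

Finally, for any competitor $(\rho,b)$ of finite cost, (4.1), (6.1) and Young's inequality give
$$\mathcal C\big(m,H_p(x,Du)\big)\le\int u(T)m_T-\int_Q\mathcal F^*(F(m))\le\mathcal C(\rho,b).\qquad∎$$

## 7. Non-uniqueness above the critical exponent

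We now prove Theorem 3.4. Set $q=1+1/\theta$. Then $q<d/2$, $q'=\theta+1$, $\mathcal F(s)=s^{q'}/q'$, and
$$2<\gamma'<\beta'=d/q.$$
Taking $\sigma>1$ close to $1$, we can choose $a$ such that
$$\frac dq-\frac{\sigma-1}{q'}<a+1<\frac dq,\qquad(2\sigma-1)\gamma'<a+\sigma.\tag{7.1}$$
These conditions imply $a>\sigma$ and $\alpha:=d-1-a>0$. We identify the torus with $[-\frac12,\frac12)^d$, and fix an integer $N\ge\gamma'$ so large that
$$\Xi(x):=|x|^{-a-1-\alpha/N}\in L^q(\mathbb T^d).$$

### 7.1. A singular stationary flow

The next lemma shows that Proposition 5.1 has no counterpart with exponents $q<d/2$ and $q'$. The density concentrates in a cusp, and the drift is almost tangent to the level sets of $U$.

Write $x=(y,x')\in\mathbb R\times\mathbb R^{d-1}$ and $r=|x'|$. Let
$$\Gamma=\{r^\sigma\le y\le2r^\sigma,\ r\le\tfrac1{10}\}\subset B_{1/4},\qquad U(x)=\chi_0(x)\,|y|\,|x|^{-a},$$
where $0\le\chi_0\in C_c^\infty(B_{1/2})$ equals $1$ on $B_{1/4}$. Let $K$ be the classical value of $-\Delta U$ off $\{y=0\}$. Then $|DU|\le C|x|^{-a}$ and $|K|\le C|x|^{-a-1}$. The kink along $\{y=0\}$ is convex, and there is no mass at the origin because $a<d-1$. Hence $-\Delta U\le K$ in the sense of distributions. By (7.1), $a\beta\le a+1$, so that $|DU|^\beta\le C\Xi$.

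**Lemma 7.1.** *There exist a probability density $\bar\rho\in L^{q'}$, bounded away from $0$, and a vector field $\bar b$, supported in $\Gamma$ and smooth off the origin, such that*
$$\Delta\bar\rho+\operatorname{div}(\bar\rho\bar b)=0,\qquad\bar\rho|\bar b|^{\gamma'}\in L^1,$$
$$|\bar b|\le Cr^{1-2\sigma-\alpha/N},\qquad|\bar b\cdot DU|\le C\Xi,\tag{7.2}$$
$$\int\bar\rho\,(K+\bar b\cdot DU)<0.\tag{7.3}$$
*Moreover, $\bar\rho-1=\operatorname{div}E$ for a vector field with $|E|\le C\bar\rho$.*

*Proof.* Take $0\le\varphi\in C_c^\infty((1,2))$, not identically zero, and set $P=\varphi^N$ and $\xi=y/r^\sigma$. Let $\chi$ be a smooth cut-off with values in $[0,1]$, equal to $1$ near $0$ and supported in $[0,\frac1{10}]$. Define
$$\rho_*=\chi(r)r^{-\alpha}P(\xi),\qquad A=\frac{\rho_*\,x'}{(a-\sigma)y},\qquad J=(\operatorname{div}_{x'}A,\,-\partial_yA),\qquad w=J-D\rho_*.$$

All these functions are supported in $\Gamma$ and smooth off the origin. Note that $r^{-s}$ is integrable on $\Gamma$ exactly when $s<d-1+\sigma$. Hence $\rho_*\in L^{q'}$ by (7.1), and $\rho_*,A\in W^{1,1}$. It follows that $\Delta\rho_*+\operatorname{div}w=\operatorname{div}J=0$ in the sense of distributions.

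Where $\chi=1$, the identity $d-1-\alpha=a$ gives
$$\operatorname{div}_{x'}A=\frac{r^{-\alpha}(aP-\sigma\xi P')}{(a-\sigma)y},\qquad-\partial_yA=\frac{r^{-\alpha}(P-\xi P')}{(a-\sigma)y^2}\,x'.$$
Since $\partial_y\rho_*=r^{-\alpha}\xi P'/y$, we obtain
$$w=\frac{r^{-\alpha}(P-\xi P')}{(a-\sigma)y^2}\,(ay,x')-(0,D_{x'}\rho_*).$$

On $\Gamma$ we have $(ay,x')\cdot DU=-a(a-1)y^3|x|^{-a-2}$ and $|D_{x'}U|\le Cr^{\sigma-a-1}$. Also $|D_{x'}\rho_*|\le Cr^{-\alpha-1}\varphi^{N-1}$ near the origin. So, near the origin,
$$|w|\le Cr^{-\alpha}\varphi^{N-1}r^{1-2\sigma},\qquad|w\cdot DU|\le Cr^{-\alpha}\varphi^{N-1}r^{\sigma-a-2}.\tag{7.4}$$

For $\varepsilon>0$, let $\bar b=w/(\rho_*+\varepsilon)$, and let $\bar\rho$ be $\rho_*+\varepsilon$ normalized to unit mass. Near the origin,
$$r^{-\alpha}\varphi^{N-1}=r^{-\alpha/N}\rho_*^{1-1/N}\le C_\varepsilon r^{-\alpha/N}(\rho_*+\varepsilon),$$
so (7.4) gives (7.2). It also gives $\bar\rho|\bar b|^{\gamma'}\le Cr^{-\alpha-(2\sigma-1)\gamma'}$, which is integrable on $\Gamma$ by (7.1).

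We turn to (7.3). The function $\rho_*K+w\cdot DU$ is integrable, since $\Xi\in L^q$ and $\rho_*\in L^{q'}$. Off the origin it equals $\operatorname{div}(UJ-\rho_*DU)$. Apply the divergence theorem on $\{r>\tau\}$ and integrate by parts in $y$:
$$\int_{\{r>\tau\}}(\rho_*K+w\cdot DU)=\int_{\{r=\tau\}}\Big(-\partial_yU\,A\cdot\frac{x'}r+\rho_*\partial_rU\Big).$$
The contribution of $\rho_*\partial_rU$ is $O(\tau^{2\sigma-2})$. On $\Gamma\cap\{r=\tau\}$ we have $\partial_yU=\tau^{-a}(1+o(1))$. Since $d-1-a-\alpha=0$, letting $\tau\to0$ gives
$$\int(\rho_*K+w\cdot DU)=-\frac{|\mathbb S^{d-2}|}{a-\sigma}\int_1^2P(\xi)\frac{d\xi}\xi<0.$$
This number does not depend on $\varepsilon$. The background density adds $\varepsilon\int K$, so (7.3) holds for small $\varepsilon$.

Finally, $\operatorname{div}(\rho_*(\sigma y,x'))=(a+\sigma)\rho_*$ near the origin. We may thus take for $E$ a multiple of $\rho_*(\sigma y,x')$ plus a smooth gradient. ∎

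### 7.2. The Hamiltonian

Write $\bar b=b_0+b_1$ with $b_1=\chi(|x|/\delta)\bar b$. The field $b_0$ is smooth. Set
$$\phi=K+b_0\cdot DU+(b_1\cdot DU)^+\in L^q,\qquad\ell=(1+|b_1|^2)^{\gamma'/2}+\frac{\chi(|x|)}{|x|}.$$
By (7.2) and (7.3), we can fix $\delta$ so small that $\int\bar\rho\phi<0$. Since $\bar\rho\ell\in L^1$, we can then fix $\Lambda>0$ with
$$\Lambda\int\bar\rho\phi+\int\big(\bar\rho(\ell+1)+\mathcal F(\bar\rho)\big)\le-3.$$
Lastly, choose a smooth function $W$ close to $\Lambda\phi$ in $L^q$, and a small $\lambda>0$, so that
$$f:=|\Lambda\phi-W|+\lambda(1+\Lambda^2|DU|^2)^{\beta/2}\quad\text{satisfies}\quad\|f\|_{L^q}\le\|\bar\rho\|_{L^{q'}}^{-1}\le1.$$
It follows that
$$\int\big(\bar\rho(W+\ell+1)+\mathcal F(\bar\rho)\big)\le-2.\tag{7.5}$$

Let $\Theta$ be smooth, convex and nondecreasing, with $(s-1)^+\le\Theta(s)\le s^+$. We define
$$H(x,p)=\lambda(1+|p|^2)^{\beta/2}+b_0(x)\cdot p+\Theta\big(b_1(x)\cdot p-\ell(x)\big)-W(x),\tag{7.6}$$
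where the third term is $0$ at $x=0$. By Young's inequality, $b_1\cdot p-\ell\le|p|^\gamma-\chi(|x|)/|x|$. So the third term is at most $|p|^\gamma$, and it vanishes near every point $(0,p)$. Hence $H$ is smooth, $H_{pp}$ is positive definite, and (3.2) holds. Furthermore,
$$-\Delta(\Lambda U)+H(x,\Lambda DU)\le f,\tag{7.7}$$
$$L(x,b_0+sb_1+e)\le W+s(\ell+1)+C|e|^{\beta'}\qquad(0\le s\le1,\ e\in\mathbb R^d).\tag{7.8}$$
For (7.8), use $\Theta(b_1\cdot p-\ell)\ge s(b_1\cdot p-\ell-1)$.

Set $\underline u=\min(t,1)\Lambda U\ge0$ and $\underline f=f+(\Lambda U+\|H(\cdot,0)\|_\infty)1_{\{t<1\}}$. By (7.7) and convexity,
$$\partial_t\underline u-\Delta\underline u+H(x,D\underline u)\le\underline f,\qquad\underline u(0)=0.\tag{7.9}$$

**Lemma 7.2.** *For $T$ large, $\inf\mathcal C<-\frac1q\int_Q\underline f^{\,q}$.*

*Proof.* The right-hand side is at least $-C-T$, with $C$ independent of $T$. Let $\zeta(t)=\min(1,T-t)^{\beta'}$, and set
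$$\rho=\zeta\bar\rho+1-\zeta,\qquad\rho b=\zeta\bar\rho\bar b-\zeta'E.$$
This pair solves the Fokker–Planck equation, with $\rho(T)=1$. For $t<T-1$ it equals $(\bar\rho,\bar b)$. By (7.5) and (7.8), its cost per unit time is then at most $-2$.

For $t>T-1$, apply (7.8) with $s=\zeta\bar\rho/\rho$ and $e=-(1-s)b_0-\zeta'E/\rho$. Since
$$\rho\,|\zeta'E/\rho|^{\beta'}\le C|\zeta'|^{\beta'}\zeta^{1-\beta'}\bar\rho\le C\bar\rho,$$
the cost of this interval is bounded independently of $T$. Thus $\inf\mathcal C\le C-2T$. ∎

We fix such a $T$ from now on.

### 7.3. Truncated systems and compactness

Let
$$F_n(s)=\min(s,n)^\theta,\qquad H_j(x,p)=\max_{|b|\le j}\{b\cdot p-L(x,b)\}.$$
The Lagrangian $L$ is finite and strictly convex in $b$, so $H_j$ is $C^1$ and $j$-Lipschitz in $p$. We have $-C\le H_j\le H$, and $H_j=H$ where $|H_p|\le j$. Also $H_j=b\cdot p-L(x,b)$ for $b=\partial_pH_j$.

By Schauder's fixed point theorem, the system with data $(H_j,F_n)$ has a *regular* solution. By this we mean that $m$ is bounded and that $\partial_tu$, $D^2u$ and $Dm$ belong to $L^s(Q)$ for every $s<\infty$. Two of the bounds are uniform.

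- The drift is bounded by $j$, so $\|m\|_\infty\le C(j)$, whatever $n$.
- We have $\|Du\|_\infty\le C(n)$, whatever $j$. This follows from the maximum principle, the $L^s$ estimates for the heat equation, the inequality $\|Du\|_{2s}^2\le C\|u\|_\infty\|D^2u\|_s$, and $\gamma<2$.

Taking one index much larger than the other, we obtain regular solutions both for $(H,F_n)$ and for $(H_j,F)$.

**Lemma 7.3.** *Let $(u_k,m_k)$ be regular solutions for $(H_{j_k},F_{n_k})$, with $j_k,n_k\to\infty$. Along a subsequence, $(u_k,Du_k,m_k)\to(u,Du,m)$ in $L^1(Q)$ and a.e., $u_k\to u$ in $C([0,T];L^1)$, and $(u,m)$ is a weak solution.*

*Proof.* Write $\mathsf H_k=H_{j_k}(x,Du_k)$, $b_k=\partial_pH_{j_k}(x,Du_k)$ and $\mathsf F_k=F_{n_k}(m_k)$. Testing the Bellman equation with $m_k$ and with $1$ gives
$$\int u_k(T)=\int_Qm_k\big(L(x,b_k)+\mathsf F_k\big)=\int_Q(\mathsf F_k-\mathsf H_k).\tag{7.10}$$
Now $L\ge c|b|^{\gamma'}-C$, $\mathsf H_k\ge-C$, and $(m_k-1)\mathsf F_k\ge\frac12m_k\mathsf F_k-C$. So $m_kL(x,b_k)$, $m_k|b_k|^{\gamma'}$, $m_k\mathsf F_k$ and $\mathsf H_k$ are bounded in $L^1(Q)$. Since $\mathsf F_k^q\le m_k\mathsf F_k$, the sequence $\mathsf F_k$ is bounded in $L^q(Q)$. By the maximum principle, $u_k\ge-CT$.

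The heat kernel and its gradient are integrable on $Q$. Duhamel's formula therefore shows that $u_k$, $Du_k$ and $m_k$ are relatively compact in $L^1(Q)$. Pass to a subsequence which converges in $L^1$ and a.e. By Vitali's theorem, $\mathsf F_k\to F(m)$ and $m_kb_k\to mH_p(x,Du)$ in $L^1(Q)$.

Testing the Bellman equation with $\min((u_k-l)^+,1)$, $l>0$, gives
$$\int_{\{u_k>l+1\}}(\mathsf H_k+C)\le\int_{\{u_k>l\}}(\mathsf F_k+C),$$
which tends to $0$ as $l\to\infty$, uniformly in $k$. Testing with truncations of $u_k$ bounds $Du_k$ in $L^2(\{u_k\le l+1\})$. As $\gamma<2$, the sequence $\mathsf H_k$ is equi-integrable. Hence $\mathsf H_k\to H(x,Du)$ in $L^1(Q)$, and $u_k\to u$ in $C([0,T];L^1)$.

The integrability conditions of Definition 3.1 follow from Fatou's lemma. Finally, the flux $mH_p(x,Du)$ belongs to $L^{\gamma'}(0,T;L^1)$ with $\gamma'>2$. Duhamel's formula then gives $m\in C([0,T];L^1)$. ∎

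### 7.4. Two weak solutions

We distinguish the solutions by means of
$$\mathcal D(u,m)=\int_{\mathbb T^d}u(T)-\frac1q\int_Qm^{q'}.$$

*Step 1: truncation of the coupling.* Let $(u^\flat,m^\flat)$ be a limit of regular solutions $(u_n,m_n)$ for $(H,F_n)$. Denote the drifts by $b^\flat$ and $b_n$, and let $\mathcal F_n(s)=\int_0^sF_n$.

A flow of finite cost has $\rho\in L^{q'}$ and $\rho b\in L^1$, so it can be tested with $u_n$. This gives $\int u_n(T)\le\int_Q\rho(L(x,b)+F_n(m_n))$. With (7.10) and the convexity of $\mathcal F_n\le\mathcal F$, we get
$$\int_Q\big(m_nL(x,b_n)+\mathcal F_n(m_n)\big)\le\mathcal C(\rho,b).$$
By Fatou's lemma, $(m^\flat,b^\flat)$ minimizes $\mathcal C$. This proves (ii).

Take now $(\rho,b)=(m^\flat,b^\flat)$. Both integrals on the left must then converge to those of $(m^\flat,b^\flat)$. In particular $\mathcal F_n(m_n)\to\mathcal F(m^\flat)$ in $L^1(Q)$. Since $sF_n(s)\le q'\mathcal F_n(s)$, also $m_nF_n(m_n)\to(m^\flat)^{q'}$ in $L^1(Q)$. Passing to the limit in the first identity of (7.10) and using Lemma 7.2, we find
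$$\mathcal D(u^\flat,m^\flat)=\min\mathcal C<-\frac1q\int_Q\underline f^{\,q}.\tag{7.11}$$

*Step 2: truncation of the Hamiltonian.* Let $(u^\sharp,m^\sharp)$ be a limit of regular solutions $(u_j,m_j)$ for $(H_j,F)$, with drifts $b^\sharp$ and $b_j$. We have $DU\in L^{\beta q}$, while $m_j$ is bounded and $Dm_j\in L^s$ for all $s<\infty$. So (7.9) can be tested with $m_j$, which gives
$$0\le\int\underline u(T)\le\int_Qm_j\big(L(x,b_j)+\underline f\big).$$
By (7.10) and Young's inequality,
$$\mathcal D(u_j,m_j)=\int_Q\Big(m_jL(x,b_j)+\frac{m_j^{q'}}{q'}\Big)\ge-\frac1q\int_Q\underline f^{\,q}.$$
By Fatou's lemma, $\mathcal D(u^\sharp,m^\sharp)$ satisfies the same lower bound. In view of (7.11), the two solutions are different.

*Step 3: the densities are different.* Suppose that $m^\flat=m^\sharp=m$, and set $v=u^\sharp-u^\flat$. For a.e. $t$, the field $m(b^\sharp-b^\flat)$ is divergence-free, and $\sqrt m\in H^1$ by Lemma 4.1. Since $v$ solves the heat equation with $L^1$ data, $\max(-l,\min(v,l))$ belongs to $H^1$ for a.e. $t$.

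Apply (5.1) to this field, with $\rho=m$. Test with the truncation of $v$ and let $k\to\infty$. The integrand below is nonnegative, so monotone convergence gives
$$\int_{\{|v|<l\}}m\,\big(H_p(x,Du^\sharp)-H_p(x,Du^\flat)\big)\cdot Dv=0\qquad\text{for all }l.$$
Now $m>0$ a.e. by Lemma 4.2, and $H$ is strictly convex. Hence $Dv=0$. Subtracting the Bellman equations gives $\partial_tv=0$, so $v=0$. This contradicts Step 2, and (i) is proved.

### 7.5. The upwind scheme

For $b\in\mathbb R^d$, set
$$[b,\mathbf p]=\sum_i(b_i^+p_i^b-b_i^-p_i^f),\qquad|\mathbf p|_*^2=\sum_i\Big(((p_i^f)^-)^2+((p_i^b)^+)^2\Big).$$
The upwind version of (7.6) is
$$g(x,\mathbf p)=\lambda(1+|\mathbf p|_*^2)^{\beta/2}+[b_0,\mathbf p]+\Theta\big([b_1,\mathbf p]-\ell\big)-W.\tag{7.12}$$
It is continuous, monotone, consistent, and convex and $C^1$ in $\mathbf p$. The two inequalities in (g) follow from convexity and $|g|\le C(1+|\mathbf p|^2)$.

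*Step 1: a discrete subsolution.* Set $U(0)=0$ and
$$f_h=\big(-\Lambda\Delta_hU+g(x,\Lambda\nabla_hU)\big)^+.$$
We claim that, for small $h$, at every node,
$$f_h\le C(|x|+h)^{-a-1-\alpha/N}.\tag{7.13}$$

At a node with $y=0$, $U$ is minimal. By monotonicity, $f_h\le g(x,0)^+\le C$ there.

At any other node, the stencil lies on one side of $\{y=0\}$. Hence $|\nabla_hU|\le C|x|^{-a}$ and $|\Delta_hU|\le C|x|^{-a-1}$. This follows from Taylor's formula if $|x|>2h$, and from the size of $U$ otherwise.

It remains to estimate $[b_1,\nabla_hU]$ at the nodes of $\Gamma$. There $h\le y\le2r^\sigma$, so $r\ge4h$ when $h$ is small. On the segments of the stencil, all pure second derivatives of $U$ are $O(r^{\sigma-a-2})$. By (7.2),
$$\big|[b_1,\nabla_hU]-b_1\cdot DU\big|\le Ch|b_1|r^{\sigma-a-2}\le Cr^{-a-1-\alpha/N}.$$
Together with the bound on $\bar b\cdot DU$ in (7.2), this proves (7.13).

By consistency, the piecewise constant extensions satisfy $\limsup f_h\le f$ off $\{y=0\}$. The grid functions $v^n=\min(t_n,1)\Lambda U$ satisfy the discrete Bellman inequality with right-hand side
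$$\underline f_h^n=f_h+(\Lambda U+\|H(\cdot,0)\|_\infty)1_{\{t_n<1\}}.$$
By (7.13) and dominated convergence, $\limsup\int_Q\underline f_h^{\,q}\le\int_Q\underline f^{\,q}$.

*Step 2: discrete duality.* Let $(u^n,m^n)$ solve (2.1). Subtract the Bellman equation from the inequality for $v^n$, use the convexity of $g$, multiply by $m^n$ and sum. The second equation of (2.1) makes the sum telescope, and
$$(v^{N_T}-u^{N_T},1)_h\le\Delta t\sum_n\big(m^n,\underline f_h^n-F(m^n)\big)_h.$$
Since $v^{N_T}\ge0$, Young's inequality gives
$$\mathcal D_h:=(u^{N_T},1)_h-\frac1q\int_Qm_{h,\Delta t}^{q'}\ge-\frac1q\int_Q\underline f_h^{\,q}.\tag{7.14}$$

*Step 3: passage to the limit.* Suppose that a sequence of discrete solutions converges to $(u^\flat,m^\flat)$ in $L^1(Q)$. The functions $b_{0,i}^\pm$ are Lipschitz, so summation by parts gives $(g(\cdot,\nabla_hu),1)_h\ge-C-C(|u|,1)_h$. Also $F(s)\le s^{q'}/q+1$.

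Let $\tau$ be a multiple of $\Delta t$. Sum the Bellman equation over the grid, from each time level in $(T-\tau,T]$ up to $T$, and average over these levels. We get
$$\mathcal D_h\le\frac1\tau\int_{T-\tau}^T\!\int u_{h,\Delta t}-\frac1q\int_0^{T-\tau}\!\!\int m_{h,\Delta t}^{q'}+C\int_{T-\tau}^T\!\int\big(1+|u_{h,\Delta t}|\big).$$
Let $(h,\Delta t)\to0$, with $\tau$ tending to a positive limit, and use Fatou's lemma. Then let that limit tend to $0$. Since $u^\flat\in C([0,T];L^1)$, we obtain $\limsup\mathcal D_h\le\mathcal D(u^\flat,m^\flat)$. With (7.14) and Step 1, this contradicts (7.11). This proves (iii), and Theorem 3.4. ∎

**Remark 7.4.** We have not shown that the scheme converges in this example, nor that $(u^\sharp,m^\sharp)$ is one of its limit points. Note also that the proof of Theorem 3.2 uses the independence of $H$ from time in (6.2), and does not cover time-dependent Hamiltonians.

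## References

[1] Y. Achdou and I. Capuzzo-Dolcetta, *Mean field games: numerical methods*, SIAM J. Numer. Anal. 48 (2010).

[2] Y. Achdou and A. Porretta, *Convergence of a finite difference scheme to weak solutions of the system of partial differential equations arising in mean field games*, SIAM J. Numer. Anal. 54 (2016). Statement numbers refer to the arXiv version of April 2015.

[3] A. Kh. Balci, L. Diening and M. Surnachev, *New examples on Lavrentiev gap using fractals*, Calc. Var. Partial Differential Equations 59 (2020); arXiv:1906.04639.

[4] J. M. Ball and G. Knowles, *A numerical method for detecting singular minimizers*, Numer. Math. 51 (1987).

[5] M. Bardi and M. Fischer, *On non-uniqueness and uniqueness of solutions in finite-horizon mean field games*, ESAIM Control Optim. Calc. Var. 25 (2019).

[6] P. Bénilan, L. Boccardo, T. Gallouët, R. Gariepy, M. Pierre and J. L. Vázquez, *An $L^1$-theory of existence and uniqueness of solutions of nonlinear elliptic equations*, Ann. Scuola Norm. Sup. Pisa 22 (1995).

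[7] P. Cardaliaguet, P. J. Graber, A. Porretta and D. Tonon, *Second order mean field games with degenerate diffusion and local coupling*, NoDEA 22 (2015); arXiv:1407.7024.

[8] R. Ferreira, D. A. Gomes and B. H. Majrashi, *Weak-strong uniqueness for second-order mean-field games*, arXiv:2604.00681.

[9] M. Huang, R. P. Malhamé and P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst. 6 (2006).

[10] R. L. Jerrard, *Lower bounds for generalized Ginzburg–Landau functionals*, SIAM J. Math. Anal. 30 (1999).

[11] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007).

[12] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[13] Y. A. P. Osborne and I. Smears, *Regularization of stationary second-order mean field game partial differential inclusions*, arXiv:2408.10810.

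[14] A. Porretta, *Weak solutions to Fokker–Planck equations and mean field games*, Arch. Ration. Mech. Anal. 216 (2015).

[15] E. Sandier, *Lower bounds for the energy of unit vector fields and applications*, J. Funct. Anal. 152 (1998).

[16] D. Trevisan, *Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients*, Electron. J. Probab. 21 (2016).

[17] V. V. Zhikov, *Averaging of functionals of the calculus of variations and elasticity theory*, Izv. Akad. Nauk SSSR Ser. Mat. 50 (1986).
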